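\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\nm}[1]{\|#1\|_\infty}
\newcommand{\var}{\operatorname{var}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Null Distribution of the Maximum-of-Differences Test:\\
A Counterexample and Short Proofs of Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum-of-differences (MOD) statistic compares $K$ multivariate samples by counting,
for each observation, its neighbors inside and outside its own sample. The main theorem of
Lan, Feng, Li and Tsai (2026) approximates its null distribution by that of a Gaussian
maximum with a deterministic covariance matrix. We show that this theorem is false as
stated, so it cannot be proved at full strength. Fair coin tosses refute both the theorem
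and the extreme value limit claimed for the covariance-adjusted statistic. We then give
short proofs of corrected statements. First, the original conclusion follows from the
ordinary central limit theorem when typical observations have non-degenerate and
sufficiently different neighborhoods. Second, a uniform Gaussian approximation, with an
explicit error bound and no restriction on the dimension, holds once the covariance matrix
is allowed to depend on the data. Its proof needs one Taylor expansion and one symmetry.
For high-dimensional normal data, it shows that the original Gaussian critical value has
asymptotic size one.
\end{abstract}

\section{Introduction}

Many nonparametric tests for the equality of $K$ distributions build a graph on the pooled
data and ask whether its edges are related to the sample labels (see, e.g., Friedman and
Rafsky, 1979; Chen and Friedman, 2017). Lan et al.\ (2026) recently proposed a test of this
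kind that joins two observations when they are within distance $\tau$ and takes the largest
standardized discrepancy over all vertices. Its critical values come from their Theorem 1,
a Gaussian approximation asserted for every distribution and every dimension. The
difficulty in such a theorem is that each observation plays two roles. It is the center of
one coordinate of the maximum, and it is a summand in all the others.

Three lines of earlier work bear on this problem. The first treats maxima of sums of
independent vectors. Chatterjee (2005) combined Lindeberg's replacement method with a
smooth maximum. Chernozhukov et al.\ (2013, 2017) added the stability of its derivatives
and Gaussian anti-concentration, and Deng and Zhang (2020) sharpened the replacement
argument by averaging over its order. We borrow this general scheme, but those theorems do
not cover the two roles just described. The second line obtains extreme value limits for
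standardized degrees in graphs with independent edges (Hu et al., 2021). The third studies
two-sample statistics on balls centered at the observations. There, Rohde (2011) pointed
out that the dependence among the local statistics is determined by the random design, and
she calibrated their maximum by permutation.

Rohde's point applies to MOD and is decisive: {\it Theorem 1 of Lan et al.\ (2026) is
false}. For fair coin tosses the statistic converges to $\chi^2_1$, while the proposed
Gaussian maximum diverges. Accordingly, we do not prove that theorem as stated. We disprove
it (Theorem \ref{th1}), prove its conclusion under an added condition (Theorem \ref{th2}),
and prove a uniform approximation with the correct covariance (Theorem \ref{th3}). We know
of no earlier correction. The proof of Theorem \ref{th3} has three steps.
\begin{itemize}
\item[(I.)] Replace the contribution of observation $j$ by a Gaussian vector, ignoring the
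coordinate centered at $j$. The other coordinates can be treated as in the independent case.
\item[(II.)] Restore the ignored coordinate. The cost is proportional to its share of the
smooth maximum, and by symmetry the expected shares add up to $O(\log n)$.
\item[(III.)] Remove the smoothing and the estimated variances.
\end{itemize}
Step (II) is the only step specific to the present dependence. It takes the place of the
nested leave-out expansions of Lan et al.\ (2026), and our smoothing function is chosen to
make it a few lines long.

The article proceeds as follows. Section 2 states the results and illustrates them with two
examples, and Section 3 closes with a brief discussion. Complete proofs are in the
supplementary material that follows it.

\section{Methodology and theoretical results}

\subsection{Hypothesis Test}

Let $X=(X_1,\cdots,X_n)$ be the pooled observations in $\mR^p$, listed sample by sample.
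Sample $k$ has size $n_k$, and $g_i\in\{1,\cdots,K\}$ is the sample containing $X_i$. We
work throughout under the null hypothesis $H_0$ that the $X_i$ are independent with a common
distribution $F$. The distribution $F$, the dimension $p$ and the non-random threshold
$\tau$ may all vary with $n$. For $Y\sim F$, define
\[
h(x,y)=I(\|x-y\|\le\tau),\qquad q(x)=E\,h(x,Y),\qquad v(x)=q(x)\{1-q(x)\}.
\]
Let $r(x,x')$ be the correlation of $h(x,Y)$ and $h(x',Y)$, taken to be zero if
$v(x)v(x')=0$. In addition, put $A_{ij}=h(X_i,X_j)$, $p_0=E A_{12}\in(0,1)$,
$p_{22}=p_0(1-p_0)$ and $p_{12}=\var\{q(X_1)\}$. As in Lan et al.\ (2026), we assume:
\begin{itemize}
\item[(C1)] $K\ge2$ is fixed, and $n_k/n\to\gamma_k\in(0,1)$ for each $k$.
\end{itemize}
We take $n$ to be large, and $C$ denotes constants that depend only on the $\gamma_k$s.

\subsection{Maximum-of-Differences Test}

Let $d_k^2=(n-n_k)^{-1}+(n_k-1)^{-1}$. Set $c_{ii}=0$ and, for $j\ne i$ and $k=g_i$, set
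$c_{ij}=1/\{d_k(n-n_k)\}$ if $g_j\ne k$ and $c_{ij}=-1/\{d_k(n_k-1)\}$ if $g_j=k$. Then
\begin{equation}\label{c}
\sum_jc_{ij}=0,\qquad \sum_jc_{ij}^2=1,\qquad |c_{ij}|\le Cn^{-1/2},
\end{equation}
and $d_{g_i}\sum_jc_{ij}A_{ij}$ is the ``between'' minus the ``within'' frequency of the
neighbors of $X_i$. Let $\hat q_i=(n-1)^{-1}\sum_{j\ne i}A_{ij}$. Lan et al.\ (2026)
standardize by $\hat q_i(1-\hat q_i)-\hat p_{12}^{(i)}$, where
\[
\hat p_{12}^{(i)}=\frac1{n(n-1)}\sum_{j,l\ne i,\ j\ne l}(A_{ij}-\hat q_i)(A_{il}-\hat q_i)
=-\frac{\hat q_i(1-\hat q_i)}n .
\]
The last equality holds because $\sum_{j\ne i}(A_{ij}-\hat q_i)=0$. Hence their MOD
statistic is exactly
\begin{equation}\label{T}
T_\tau=\max_{1\le i\le n}T_i^2,\qquad
T_i=\frac{\sum_jc_{ij}A_{ij}}{\{(1+n^{-1})\hat q_i(1-\hat q_i)\}^{1/2}},
\end{equation}
where we read $0/0$ as $0$.

Let $\Sigma=(\sigma_{il})$ be the correlation matrix of the numerators in (\ref{T}), and let
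$Z\sim N(0,\Sigma)$. Section S.3 shows that, for $i\ne l$,
\begin{equation}\label{sig}
\sigma_{il}=\rho\,b_{il}+(1-\rho)c_{il}c_{li},\qquad\text{where }
b_{il}=\sum_jc_{ij}c_{lj}\text{ and }\rho=\frac{p_{12}}{p_{22}-p_{12}} .
\end{equation}
Theorem 1 of Lan et al.\ (2026) asserts that, under (C1) and $H_0$,
\begin{equation}\label{claim}
P(T_\tau<x)-P\big(\max_iZ_i^2<x\big)\to0\quad\text{for every }x>0 .
\end{equation}
Their proof aims at convergence uniformly in $x$. That is the version needed for testing,
since the critical values diverge. They also form $\hat\Sigma$ by replacing $p_0$ and
$p_{12}$ with the average $\hat p_0$ of $A_{ij}$ over distinct pairs and the average
$\hat p_{12}$ of $(A_{ij}-\hat p_0)(A_{il}-\hat p_0)$ over distinct triples. Their Theorem 3
asserts that, if $\Sigma$ is positive definite, the covariance-adjusted statistic
$T^{adj}_\tau=\nm{\hat\Sigma^{-1/2}(T_1,\cdots,T_n)^\top}^2$ has a Type I extreme value
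limit after subtracting $2\log n-\log\log n$. Both assertions fail.

\begin{theorem}\label{th1}
Let $K=2$, $n_1=n_2$, $p=1$, $\tau=1$ and $P(X_i=1)=P(X_i=-1)=1/2$. Then (C1) holds,
$p_0=1/2$, and $\Sigma$ is positive definite. However, for every $x>0$,
\[
P(T_\tau<x)-P\big(\max_iZ_i^2<x\big)\to P(\chi_1^2<x)>0 .
\]
Moreover, $T_\tau^{adj}=O_p(1)$.
\end{theorem}

The reason is that observations with the same neighborhood have nearly the same $|T_i|$,
which $\Sigma$ does not record. Atoms are not essential. Let $F$ be uniform on $[0,1]$ and
let $\tau=1-2^{-1/2}$, so that $p_0=1/2$ and $\tau\le q(X_i)\le2\tau<1$. By Kolmogorov's
theorem, the empirical measure of each sample is within $O_p(n^{-1/2})$ of $F$ uniformly
over intervals. Thus $T_\tau=O_p(1)$ for any $K$, and (\ref{claim}) fails by Lemma
\ref{le2}. Both examples can be placed on a line in $\mR^p$ for any $p$.

\subsection{Corrected Null Approximations}

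To recover (\ref{claim}), we require typical neighborhoods to be non-degenerate and distinct.
\begin{itemize}
\item[(C2)] $nv(X_1)\to_p\infty$, and $P\{r(X_1,X_2)>\varrho\}\to0$ for some constant
$\varrho\in[0,1)$.
\end{itemize}

\begin{theorem}\label{th2}
Suppose that (C1) and (C2) hold and that $p_0$ stays away from $0$ and $1$. Then, under
$H_0$, (\ref{claim}) is true.
\end{theorem}

In Theorem \ref{th2}, both probabilities in (\ref{claim}) simply tend to zero. A uniform
approximation requires a different Gaussian vector. Given $X$, let
\[
G\sim N(0,\Gamma),\qquad \Gamma_{il}=b_{il}\,r(X_i,X_l).
\]
The matrix $\Gamma$ is positive semi-definite, being the entrywise product of two Gram
matrices. Our main result is given below.

\begin{theorem}\label{th3}
Suppose that (C1) holds. Under $H_0$, for all $F$, $p$, $\tau$ and $\eta\in(0,1)$,
\[
\sup_{x>0}\Big|P(T_\tau<x)-P\big(\max_iG_i^2<x\big)\Big|
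\le C\Big(\frac{\log^9n}{n\eta}\Big)^{1/8}+2P\big\{\min_iv(X_i)<\eta\big\}.
\]
\end{theorem}

The bound tends to zero under the following condition.
\begin{itemize}
\item[(C3)] $n\min_iv(X_i)/\log^9n\to_p\infty$.
\end{itemize}
Given $X_i$, the ratio $T_i$ is $0/0$ with probability $q(X_i)^{n-1}+\{1-q(X_i)\}^{n-1}$,
which does not vanish when $nv(X_i)$ is bounded. Thus (C3) is within a logarithmic factor of
what is needed for (\ref{T}) to be defined without a convention. Under (C3), we can say
exactly when (\ref{claim}) holds, and we can give a sufficient condition for its uniform
version.

\begin{corollary}\label{co1}
Suppose that (C1) and (C3) hold and that $p_0$ stays away from $0$ and $1$. Under $H_0$,
(i) the convergence (\ref{claim}) holds if and only if $\nm G\to_p\infty$, and (ii) it holds
uniformly in $x$ if $\max_{i\ne l}|r(X_i,X_l)-\rho|=o_p(\log^{-3}n)$.
\end{corollary}

Example I: spherical data. Let $F$ be uniform on the unit sphere of $\mR^p$, and let
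$\tau=\sqrt2$. The neighborhoods are hemispheres, so $q=1/2$, $\rho=0$ and
$r(x,x')=(2/\pi)\arcsin(x^\top x')$. In addition,
$\max_{i\ne l}|X_i^\top X_l|=O_p(\sqrt{\log n/p})$. Hence (\ref{claim}) holds whenever
$p\to\infty$, and it holds uniformly when $p/\log^7n\to\infty$.

Example II: normal data. Let $F=N(0,I_p)$ and $\tau^2=2p$ with $p\to\infty$, so that
$p_0\to1/2$. Then (C2) holds, and therefore so does (\ref{claim}). The uniform version,
however, fails when $p\ge n$. In that case $P(T_\tau>z_\alpha)\to1$, where $z_\alpha$ is the
upper $\alpha$-quantile of $\max_iZ_i^2$ and $0<\alpha<1$. Both facts are proved in Section
S.2.5. Consequently, high dimension alone does not justify using $\Sigma$ in place of
$\Gamma$.

\medskip
\noindent\textbf{Remark 1:} We note two errors in Section S.2.1 of Lan et al.\ (2026). The
bound for their term $\Delta_{21,3}$ counts $e_j^{(ijk)}$ as being of order $n^{-1/2}$,
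although it is a whole coordinate of the interpolated sum and is of order one. In addition,
$\hat q_i$ and $\hat p_{12}^{(i)}$ are treated as estimators of $p_0$ and $p_{12}$, whereas
they estimate $q(X_i)$ and $0$.

\section{Concluding remarks}

The null distribution of MOD is governed by the overlaps $r(X_i,X_l)$ of the neighborhoods,
and the single number $\rho$ can replace them only in special cases. Our negative results
are asymptotic, so they do not dispute the simulations of Lan et al.\ (2026) at moderate
$n$. The statistic itself remains usable, because the usual permutation test based on
$T_\tau$ controls the level for every $n$ and $F$. Theorem \ref{th3} compares unconditional
distributions. Two natural problems that we leave open are to justify critical values
simulated from an estimate of $\Gamma$, and to treat regression residuals.

\section*{Supplementary material}

Section S.1 contains two lemmas, Section S.2 proves the results of Section 2, and Section
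S.3 derives (\ref{sig}). Below, $N_0,N_1,\cdots$ are independent standard normal variables.
We use two standard facts about a centered Gaussian vector $Y\in\mR^m$, $m\ge2$, with unit
variances. Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017, Lemma A.1),
applied to $(Y,-Y)$, gives
\begin{equation}\label{naz}
P(t\le\nm Y\le t+\delta)\le C\delta\sqrt{\log m}\qquad(t\in\mR,\ \delta>0).
\end{equation}
If all correlations are at most $\varrho\in[0,1]$, then Slepian's (1962) inequality gives
\begin{equation}\label{sle}
P\big(\max_iY_i\le t\big)\le
P\Big(\sqrt\varrho\,N_0+\sqrt{1-\varrho}\max_{1\le i\le m}N_i\le t\Big).
\end{equation}

\section*{Section S.1: Two Lemmas}

Fix $t\in\mR$ and $\delta>0$, and let $\beta=2\delta^{-1}\log n$. For $w\in\mR^n$, define
\[
a_i(w)=e^{-\beta t}\cosh(\beta w_i),\qquad f=\frac1{1+\sum_ia_i},\qquad
f_j=\frac1{1+\sum_{i\ne j}a_i},\qquad \Delta_j=f_j-f=a_jff_j .
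\]

\begin{lemma}\label{le1}
For $w,z\in\mR^n$ and $s\in[0,1]$, the following statements hold.
\begin{itemize}
\item[(a)] $I(\nm w\le t-\delta)-n^{-1}\le f(w)\le I(\nm w<t+\delta)+n^{-1}$.
\item[(b)] $\Delta_j\ge0$, $\sum_j\Delta_j\le1$, and
$|\Delta_j(w+z)-\Delta_j(w)|\le(e^{3\beta\nm z}-1)\Delta_j(w)$.
\item[(c)] $|\partial_s^3f_j(w+sz)|\le13\beta^3e^{2\beta\nm z}\sum_{i\ne j}\pi_i(w)|z_i|^3$,
where the weights $\pi_i=a_if_j$, $i\ne j$, do not depend on $w_j$ and have sum at most one.
\end{itemize}
\end{lemma}

\begin{proof}
The sum $\sum_ia_i$ is at most $1/n$ if $\nm w\le t-\delta$, and it is at least $n^2/2$ if
$\nm w\ge t+\delta$. This gives (a). Moving from $w$ to $w+sz$ multiplies each of $a_i$, $f$
and $f_j$ by a factor between $e^{-\beta\nm z}$ and $e^{\beta\nm z}$. This, together with
$\Delta_j=a_jff_j\le a_jf$, gives (b). For (c), let $M(s)=1/f_j(w+sz)\ge1$ and
$\mu=\sum_{i\ne j}\pi_i(w+sz)|z_i|^3$. Since $|\sinh|\le\cosh$, H\"older's inequality yields
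$|M^{(k)}|/M\le\beta^k\mu^{k/3}$ for $k=1,2,3$. Therefore
\[
|(1/M)'''|=\big|-M'''/M^2+6M'M''/M^3-6(M')^3/M^4\big|\le13\beta^3\mu .
\]
Finally, $\pi_i(w+sz)\le e^{2\beta\nm z}\pi_i(w)$.
\end{proof}

\begin{lemma}\label{le2}
Suppose that (C1) holds and that $p_0$ stays away from $0$ and $1$. Then $\limsup\rho<1$ and
$\max_iZ_i^2/(2\log n)=1-\rho+o_p(1)$. In particular, $P(\max_iZ_i^2<x)\to0$ for every $x$.
\end{lemma}

\begin{proof}
By Section S.3, $A_{12}=\zeta_1+\zeta_2+e_{12}$, where the $\zeta_i=q(X_i)-p_0/2$ are bounded
and iid, and $1-\rho\ge E e_{12}^2$. Suppose that $\rho\to1$ along a subsequence. Taking weak
limits, a non-degenerate Bernoulli variable would be distributed as a sum of two iid
variables. This is impossible, because the support of such a sum has either one point or at
least three. Next, within sample $k$, the $Z_i$s have a common correlation
$\bar\rho=\rho+O(n^{-1})\in[0,1]$ by Section S.3. They can thus be represented as
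$\sqrt{\bar\rho}\,N_0+\sqrt{1-\bar\rho}\,N_i$, and the result follows from
$\max_{1\le i\le n_k}|N_i|/\sqrt{2\log n}\to_p1$.
\end{proof}

\section*{Section S.2: Proof of Theorems}

\subsection*{S.2.1 Proof of Theorem \ref{th1}}

Here $A_{ij}=(1+X_iX_j)/2$ and $q(X_i)=1/2$, so that $\rho=0$. Let $D$ be the difference of
the two sample means divided by $d_1$. Then $D\to_dN(0,1)$ and, uniformly in $i$,
\[
2\Big|\sum_jc_{ij}A_{ij}\Big|=\Big|\sum_jc_{ij}X_j\Big|=|D|+O(n^{-1/2}),\qquad
\hat q_i=\tfrac12+o_p(1).
\]
Hence $T_\tau=D^2+o_p(1)\to_d\chi_1^2$. This and Lemma \ref{le2} prove the displayed limit.

We next consider $T^{adj}_\tau$. Let $s$ be the vector equal to $1$ on sample 1 and $-1$ on
sample 2, and let $\theta=d_1^{-2}(n_1-1)^{-2}=O(n^{-1})$. The matrix (\ref{sig}) acts as a
scalar on $\mathbf 1$, on $s$, and on their orthogonal complement, with respective
eigenvalues
\[
2(1-\rho),\qquad \frac n{n-1}\{1+(n-3)\rho\},\qquad \rho\theta+(1-\rho)(1-\theta).
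\]
These are positive at $\rho=0$. Now let $u$ be the average of $X_iX_j$ over distinct pairs,
so that $1+(n-1)u=(\sum_iX_i)^2/n\to_d\chi^2_1$. We have $\hat p_0=(1+u)/2$ and
$\hat p_{12}=(u-u^2)/4$, and hence $\hat\Sigma$ is (\ref{sig}) with $\rho$ replaced by $u$.
Its three eigenvalues therefore converge in distribution to $2$, $\chi_1^2$ and $1$. The
three spectral projections have $\ell_\infty$ operator norm at most $3$. Consequently,
$T_\tau^{adj}\le O_p(1)\,T_\tau=O_p(1)$. \qed

\subsection*{S.2.2 Proof of Theorem \ref{th2}}

By Lemma \ref{le2}, it suffices to show that $P(T_\tau<x)\to0$. Fix $m\ge2$, and consider the
first $m$ observations of sample 1. By (C2), there is a sequence $L_n\to\infty$ such that,
with probability tending to one, their values $x_1,\cdots,x_m$ satisfy $nv(x_i)\ge L_n$ and
$r(x_i,x_l)\le\varrho$ for $i\ne l$. Condition on any sequence of such values. Chebyshev's
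inequality gives $\hat q_i-q(x_i)=o_p\{v(x_i)\}$. Since $c_{ij}=c_{1j}$ for $i\le m<j$,
(\ref{c}) and (\ref{T}) imply that
\[
T_i=\{1+o_p(1)\}\sum_{j>m}c_{1j}\frac{h(x_i,X_j)-q(x_i)}{\sqrt{v(x_i)}}+o_p(1),
\qquad i\le m.
\]
The summands are independent, centered and bounded by $CL_n^{-1/2}$, and the sums have
covariances $r(x_i,x_l)+o(1)$. Along any subsequence on which these covariances converge,
the central limit theorem in $\mR^m$ gives a Gaussian limit to which (\ref{sle}) applies. As
the sequence of values was arbitrary,
\[
\limsup_nP(T_\tau<x)\le
P\Big(\sqrt\varrho\,N_0+\sqrt{1-\varrho}\max_{1\le i\le m}N_i\le\sqrt x\Big).
\]
Letting $m\to\infty$ completes the proof. \qed

\subsection*{S.2.3 Proof of Theorem \ref{th3}}

Let $\epsilon=\{\log^9n/(n\eta)\}^{1/8}$, which we may assume is at most one. Put
$\lambda=(n\eta)^{-1/2}$, and take $\delta=\epsilon/\sqrt{\log n}$ in Lemma \ref{le1}. Then
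\begin{equation}\label{par}
\beta^3\lambda=8\epsilon,\qquad \beta\lambda\log^{3/2}n\le\epsilon,\qquad
\lambda\log n\le\delta/\log^3n .
\end{equation}
Define $\psi(x,y)=\{h(x,y)-q(x)\}/\sqrt{v(x)}$ if $v(x)\ge\eta$, and $\psi(x,y)=0$ otherwise.
Thus $E\psi(x,Y)=0$, $E\psi^2(x,Y)\le1$ and $|\psi|\le\eta^{-1/2}$. Given $X$, let
$\xi_j=(\xi_{ij})_{i\le n}$, $j=1,\cdots,n$, be independent centered Gaussian vectors with
$E(\xi_{ij}\xi_{lj}\mid X)=\int\psi(X_i,y)\psi(X_l,y)\,dF(y)$. Define the vectors
\[
U_j=\big(c_{ij}\psi(X_i,X_j)\big)_{i\le n},\qquad V_j=(c_{ij}\xi_{ij})_{i\le n},\qquad
H_j=\sum_{l<j}V_l+\sum_{l\ge j}U_l,
\]
and let $S=H_1$ and $\tilde G=H_{n+1}$. On the event $\mathcal E=\{\min_iv(X_i)\ge\eta\}$, the
conditional distribution of $\tilde G$ is $N(0,\Gamma)$, so we may take $G=\tilde G$ there.

The vectors $U_j$ and $V_j$ are small. Indeed, $\nm{U_j}\le C\lambda$ by (\ref{c}). Moreover,
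$E(e^{s\nm{\xi_j}}\mid X)\le2ne^{s^2/2}\le n^2$ at $s=\sqrt{\log n}$, so Jensen's inequality
bounds this expectation by $e^{2s\sqrt{\log n}}$ for $0\le s\le\sqrt{\log n}$. Since
$\nm{V_j}\le C\lambda\nm{\xi_j}$, (\ref{par}) gives
\begin{equation}\label{small}
E\big\{e^{4\beta(\nm{U_j}+\nm{V_j})}\mid X\big\}\le1+C\beta\lambda\sqrt{\log n}\le2 .
\end{equation}
At the $j$-th replacement, from $H_j$ to $H_{j+1}$, we write $f=f_j-\Delta_j$ and treat the
two terms in turn.

{\sc Step I}. Let $W=H_j-U_j=H_{j+1}-V_j$, and let $\mathcal F_j$ be generated by the $X_l$
and $\xi_{il}$ with $i,l\ne j$. All coordinates of $W$ except the $j$-th are
$\mathcal F_j$-measurable, and $f_j$ ignores the $j$-th. Furthermore, $X_j$ is independent of
$\mathcal F_j$, because the conditional distribution of those $\xi_{il}$ given $X$ does not
involve $X_j$. Hence, given $\mathcal F_j$, the vectors $U_j$ and $V_j$ are centered and have
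the same covariance matrix; both have $j$-th coordinate zero. In Taylor's expansion of $f_j$
about $W$, the terms of order at most two therefore have equal expectations. For the
remainders, each $i\ne j$ satisfies
\[
E\big(e^{2\beta\nm{U_j}}|U_{ij}|^3\mid\mathcal F_j\big)\le C\lambda c_{ij}^2\le C\lambda/n,
\qquad
E\big(e^{2\beta\nm{V_j}}|V_{ij}|^3\mid\mathcal F_j\big)\le Cn^{-3/2}\le C\lambda/n,
\]
where $U_{ij}$ and $V_{ij}$ are the $i$-th coordinates, and the second bound uses
(\ref{small}) and the Cauchy--Schwarz inequality. By Lemma \ref{le1}(c),
\begin{equation}\label{one}
|Ef_j(H_j)-Ef_j(H_{j+1})|\le C\beta^3\lambda/n .
\end{equation}

{\sc Step II}. Apply Lemma \ref{le1}(b) with $w=H_j$ and $z=V_j-U_j$. Given $X$, the vector
$V_j$ is independent of $H_j$, so (\ref{small}) yields
\begin{equation}\label{two}
|E\Delta_j(H_j)-E\Delta_j(H_{j+1})|\le C\beta\lambda\sqrt{\log n}\;E\Delta_j(H_j).
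\end{equation}
Let $m_j$ be the number of indices $i\ge j$ with $g_i=g_j$. Exchanging two such indices
preserves the array $(c_{il})$, the joint distribution of the $X_l$s and $\xi_{il}$s, and the
set of summands already replaced. Thus the distribution of $H_j$ is invariant under
exchanging the two coordinates, and $E\Delta_i(H_j)$ is the same for all $m_j$ indices. Since
$\sum_i\Delta_i\le1$, we obtain $E\Delta_j(H_j)\le1/m_j$. Within sample $k$, $m_j$ runs
through $n_k,\cdots,1$, so $\sum_j1/m_j\le K(1+\log n)$. Summing (\ref{one}) and (\ref{two})
over $j$ and using (\ref{par}), we conclude that, for every $t$,
\begin{equation}\label{smooth}
|Ef(S)-Ef(\tilde G)|\le C\beta^3\lambda+C\beta\lambda\log^{3/2}n\le C\epsilon .
\end{equation}

{\sc Step III}. Given $X_i$, both $S_i$ and $(n-1)^{-1/2}\sum_{j\ne i}\psi(X_i,X_j)$ are sums
of independent centered terms bounded by $C\lambda$, with total variance at most one. By
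Bernstein's inequality and a union bound, all $2n$ sums are at most $C\sqrt{\log n}$ in
absolute value, outside an event of probability $1/n$. If $\mathcal E$ also occurs, then
$|\hat q_i-q(X_i)|\le C\lambda\sqrt{\log n}\;v(X_i)$, and (\ref{c}) and (\ref{T}) give
\[
|T_i-S_i|=|S_i|\,\bigg|\Big\{\frac{v(X_i)}{(1+n^{-1})\hat q_i(1-\hat q_i)}\Big\}^{1/2}-1\bigg|
\le C\lambda\log n\le\delta\qquad\text{for all }i .
\]
Let $y=\sqrt x$, and note that $1/n\le\epsilon$. We use this bound, then Lemma \ref{le1}(a)
and (\ref{smooth}) with $t=y+2\delta$, and finally (\ref{naz}) conditionally on $X$ on
$\mathcal E$:
\begin{align*}
P(T_\tau<x)&\le P(\nm S\le y+\delta)+\epsilon+P(\mathcal E^c)\\
&\le P(\nm{\tilde G}<y+3\delta)+C\epsilon+P(\mathcal E^c)
\le P(\nm G<y)+C\epsilon+2P(\mathcal E^c).
\end{align*}
In the same way, $t=y-2\delta$ gives
\begin{align*}
P(T_\tau<x)&\ge P(\nm S<y-\delta)-\epsilon-P(\mathcal E^c)\\
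&\ge P(\nm{\tilde G}\le y-3\delta)-C\epsilon-P(\mathcal E^c)
\ge P(\nm G<y)-C\epsilon-2P(\mathcal E^c),
\end{align*}
which completes the proof. \qed

\subsection*{S.2.4 Proof of Corollary \ref{co1}}

By Theorem \ref{th3} and (C3), we may replace $T_\tau$ with $\nm G^2$. Part (i) then follows
from Lemma \ref{le2}. For part (ii), with probability tending to one, $\Gamma$ and $\Sigma$
both have unit diagonal. In addition, $R=\max_{i\ne l}|\Gamma_{il}-\sigma_{il}|=o_p(\log^{-3}n)$
by (\ref{c}) and (\ref{sig}). Take $Z$ independent of $(X,G)$. Gaussian integration by parts
gives the usual interpolation identity
\[
E\{f(G)\mid X\}-Ef(Z)=\frac12\int_0^1\sum_{i\ne l}(\Gamma_{il}-\sigma_{il})
E\big\{\partial_i\partial_lf(\sqrt s\,G+\sqrt{1-s}\,Z)\mid X\big\}\,ds .
\]
Since $|\partial_i\partial_lf|\le2\beta^2a_ia_lf^3$ for $i\ne l$, the right side is at most
$\beta^2R$ in absolute value. Take $\delta=\epsilon_n/\sqrt{\log n}$, where $\epsilon_n\to0$
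so slowly that $\beta^2R=4R\log^3n/\epsilon_n^2\to_p0$. Lemma \ref{le1}(a), together with
(\ref{naz}) for $Z$, then gives $\sup_y|P(\nm G<y)-P(\nm Z<y)|\to0$. \qed

\subsection*{S.2.5 Verification of Example II}

Let $u(x)=(\|x\|^2-p)/\sqrt{2p}$ and $L_x=u(Y)-\sqrt{2/p}\;x^\top Y$, so that
$h(x,Y)=I\{L_x\le-u(x)\}$. Suppose that $u(x)$ and $u(x')$ stay bounded and that
$x^\top x'=o(p)$. Then $(L_x,L_{x'})/\sqrt3$ converges to a standard bivariate normal pair
$(B,B')$ with correlation $1/3$. Indeed, removing from $u(Y)$ the two coordinates in the span
of $x$ and $x'$ changes it by $o_p(1)$ and makes it independent of $(x^\top Y,x'^\top Y)$.
Hence, uniformly over such pairs,
\[
q(x)=\Phi\{-u(x)/\sqrt3\}+o(1),\qquad r(x,x')=r_\infty\{u(x),u(x')\}+o(1),
\]
where $r_\infty(u,u')$ is the correlation of $I(B\le-u/\sqrt3)$ and $I(B'\le-u'/\sqrt3)$.
Square-integrable functions of $B$ and of $B'$ have correlation at most $1/3$ (Gebelein,
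1941). Since $u(X_1)\to_dN(0,1)$ and $X_1^\top X_2=o_p(p)$, (C2) follows. We also obtain
$p_0\to1/2$ and $p_{12}\to\var\{\Phi(N_0/\sqrt3)\}>0$. Thus $\rho$ tends to a limit
$\rho_\infty>0$, and Lemma \ref{le2} gives $z_\alpha/(2\log n)\to1-\rho_\infty$.

Now let $p\ge n$. By the exponential tail bounds for chi-squared and normal variables, with
probability tending to one, $|u(X_i)|\le\sqrt{2.4\log n}$ and $|X_i^\top X_l|\le p^{3/4}$ for
all $i\ne l$. After rotating $x=X_i$ onto the direction of $\mathbf 1$, $L_x$ is a normalized
sum of $p$ iid terms with bounded third moments and variance $3+O(\sqrt{\log n/p})$. The
Berry--Esseen theorem then gives $q(X_i)=\Phi\{-u(X_i)/\sqrt3\}+O(\sqrt{\log n/n})$. Because
$\Phi(-\sqrt{0.8\log n})=n^{-0.4+o(1)}$, we have $\min_iv(X_i)\ge n^{-1/2}$, and (C3) holds.

Finally, $P(B\le-a,B'\le-a)\le P(B+B'\le-2a)=\Phi(-a\sqrt{3/2})=o\{\Phi(-a)\}$ as
$a\to\infty$, so $r_\infty(u,u)\to0$ as $u\to\infty$. By continuity, there is a compact
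interval $J$ of positive length such that $r_\infty<\rho_\infty/4$ on $J\times J$. With
probability tending to one, a fixed positive fraction of sample 1 has $u(X_i)\in J$, and the
corresponding $G_i$s have conditional correlations at most $\rho_\infty/3$. By (\ref{sle}),
\[
P\big\{\max_iG_i^2\ge(1-\rho_\infty/2)\,2\log n\big\}\to1 .
\]
Theorem \ref{th3} transfers this to $T_\tau$, and hence $P(T_\tau>z_\alpha)\to1$. \qed

\section*{Section S.3: Derivation of $\sigma_{il}$}

Write the Hoeffding decomposition $A_{ij}=\zeta_i+\zeta_j+e_{ij}$, where
$\zeta_i=q(X_i)-p_0/2$. The variables $\zeta_i$ and $e_{ij}$ $(i<j)$ are uncorrelated, with
$\var(\zeta_i)=p_{12}$, $Ee_{ij}=0$ and $Ee_{ij}^2=p_{22}-2p_{12}$. By (\ref{c}),
\[
\sum_jc_{ij}A_{ij}=\sum_jc_{ij}\zeta_j+\sum_{j\ne i}c_{ij}e_{ij}.
\]
This sum has variance $p_{22}-p_{12}$, and the sums for $i\ne l$ have covariance
$p_{12}b_{il}+(p_{22}-2p_{12})c_{il}c_{li}$. This proves (\ref{sig}), with $\rho\in[0,1]$ and
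$1-\rho=Ee_{12}^2/(p_{22}-p_{12})\ge Ee_{12}^2$. For distinct $i$ and $l$ in sample $k$, we
have $c_{il}c_{li}=\theta_k$ and $b_{il}=1-\theta_k$, where
$\theta_k=d_k^{-2}(n_k-1)^{-2}=O(n^{-1})$. Hence
$\sigma_{il}=\rho(1-\theta_k)+(1-\rho)\theta_k\in[0,1]$. For $g_i=k\ne k'=g_l$, we have
$c_{il}c_{li}=\{d_kd_{k'}(n-n_k)(n-n_{k'})\}^{-1}$ and $b_{il}=-nc_{il}c_{li}$. These values
reproduce the two formulas for $\sigma_{il}$ in Lan et al.\ (2026).

\section*{References}
\begin{description}
\item Chatterjee, S. (2005), ``A simple invariance theorem'', arXiv:math/0508213.

\item Chen, H. and Friedman, J. H. (2017), ``A new graph-based two-sample test for
multivariate and object data'', \textit{Journal of the American Statistical Association},
112, 397--409.

\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013), ``Gaussian approximations and
multiplier bootstrap for maxima of sums of high-dimensional random vectors'',
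\textit{Annals of Statistics}, 41, 2786--2819.

\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017), ``Central limit theorems and
bootstrap in high dimensions'', \textit{Annals of Probability}, 45, 2309--2352. A detailed
proof of Lemma A.1 is in arXiv:1711.10696.

\item Deng, H. and Zhang, C.-H. (2020), ``Beyond Gaussian approximation: Bootstrap for maxima
of sums of independent random vectors'', \textit{Annals of Statistics}, 48, 3643--3671.

\item Friedman, J. H. and Rafsky, L. C. (1979), ``Multivariate generalizations of the
Wald--Wolfowitz and Smirnov two-sample tests'', \textit{Annals of Statistics}, 7, 697--717.

\item Gebelein, H. (1941), ``Das statistische Problem der Korrelation als Variations- und
Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung'',
\textit{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21, 364--379.

\item Hu, J., Zhang, J., Qin, H., Yan, T. and Zhu, J. (2021), ``Using maximum entry-wise
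deviation to test the goodness of fit for stochastic block models'',
\textit{Journal of the American Statistical Association}, 116, 1373--1382.

\item Lan, W., Feng, L., Li, R. and Tsai, C.-L. (2026), ``Maximum-of-differences test for
comparing multivariate $K$-sample distributions'', arXiv:2604.09376.

\item Nazarov, F. (2003), ``On the maximal perimeter of a convex set in $\mR^n$ with respect
to a Gaussian measure'', in \textit{Geometric Aspects of Functional Analysis}, Lecture Notes
in Mathematics 1807, Springer, 169--187.

\item Rohde, A. (2011), ``Optimal calibration for multiple testing against local
inhomogeneity in higher dimension'', \textit{Probability Theory and Related Fields}, 149,
515--559.

\item Slepian, D. (1962), ``The one-sided barrier problem for Gaussian noise'',
\textit{Bell System Technical Journal}, 41, 463--501.
\end{description}

\end{document}
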